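\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[a4paper,margin=3truecm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\rext}{\rho_{\mathrm{ext}}}
\newcommand{\vdh}{v_{\mathrm{DH}}}
\newcommand{\const}{\mathrm{const}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\spt}{spt}

\title[Uniform bounds and the Debye--H\"uckel law]{Entropic transport with Coulomb cost and bounded density: uniform bounds and the Debye--H\"uckel law}
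\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the entropic regularization, with parameter $\eps$, of the $N$-marginal optimal transport problem with Coulomb cost in $\R^3$ and a bounded one-particle density $\rho$. We prove that, up to an additive constant, the dual potential differs from the mean-field potential by at most $C\min\{\|\rho\|_\infty^{1/3},(\|\rho\|_\infty/\eps)^{1/2}\}$ at every point, with $C$ independent of $N$, $\eps$ and $\rho$. We also obtain two-sided bounds, uniform in $N$, on the $k$-particle marginals of the optimal plan. When $\eps\gg\|\rho\|_\infty^{1/3}$ we show that the potential and the pair correlation are given by the Debye--H\"uckel formulas, with an error which is uniform in space and in $N$. No regularity or lower bound on $\rho$ is needed for these results.
\end{abstract}

\maketitle

\section{Introduction}

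Let $N\ge2$, let $\rho$ be a function on $\R^3$ such that
\begin{equation}\label{hyp}\tag{$B$}
\rho\ge0,\qquad \rho\in L^\infty(\R^3),\qquad \int_{\R^3}\rho=N,
\end{equation}
and let $\mu:=\rho/N$. We identify densities with measures and write $\mu(F):=\int F\,d\mu$. Set $g(x):=1/|x|$, $g_y:=g(\cdot-y)$, $U^\nu:=g*\nu$, and
\[
c_k(x_1,\dots,x_k):=\sum_{1\le i<j\le k}g(x_i-x_j),\qquad c:=c_N .
\]
For $\eps>0$, the entropic optimal transport problem with Coulomb cost is
\begin{equation}\label{EOT}\tag{EOT}
\min_{\gamma\in\Pi(\mu,\dots,\mu)}\ \int c\,d\gamma+\eps\,\mathcal H(\gamma|\mu^{\otimes N}),
\end{equation}
where $\mathcal H$ is the relative entropy. It describes $N$ classical electrons at temperature $\eps$ whose density is constrained to be $\rho$. The unique minimizer is
\begin{equation}\label{gibbs}
\gamma=\exp\Big(\frac{u(x_1)+\dots+u(x_N)-c}{\eps}\Big)\,\mu^{\otimes N},
\end{equation}
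where the Schr\"odinger potential $u$ is bounded and coincides with its $(c,\eps)$-transform:
\begin{equation}\label{transform}
u(x)=-\eps\log\int \exp\Big(\frac{\sum_{j\ge2}u(x_j)-c(x,x_2,\dots,x_N)}{\eps}\Big)\,d\mu^{\otimes(N-1)}\quad\text{for all }x\in\R^3 .
\end{equation}
For these facts see \cite[Proposition 5.6 and Theorem 5.8]{BDK}, and also \cite{CCL,Lel}. We denote by $\gamma_k(x_1,\dots,x_k)$ the integral of the density in \eqref{gibbs} with respect to $\mu^{\otimes(N-k)}$ in the last $N-k$ variables. This is the density of the $k$-particle marginal of $\gamma$ with respect to $\mu^{\otimes k}$, and \eqref{transform} says that $\gamma_1\equiv1$.

Our starting point is the paper of Brizzi, De Pascale and Kausamo \cite{BDK}. With the Coulomb cost in mind, they use Jensen's inequality in \eqref{transform} to prove $-(N-1)\mathcal K\le u\le\mathcal K$ for all $\eps$, where $\mathcal K$ bounds the partial averages of $c$. Their compactness arguments rest on this estimate. For fixed $\mu$ the constant $\mathcal K$ is of order $N^2$. Lelotte \cite{Lel} showed that $u$ is the potential of a positive charge and, for a fixed compactly supported $\rho$, obtained Lipschitz bounds as $\eps\to0$. The limit $\eps\to0$ of the primal problem is treated in \cite{GKR}, and the potentials of the unregularized problem are estimated in \cite{BCD,CDS}, with constants that depend on $N$.

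Density functional theory asks for much finer information. The potential should be the Hartree potential $U^\rho$, of order $N$, plus a small \emph{exchange-correlation potential}, and it is the latter that one tries to model. The analogous statement for the energy is well understood: see \cite{LO,LLS,CP} for $\eps=0$, and \cite{JLM} for short-range interactions at positive temperature. For a Coulomb gas in a \emph{given} regular external potential, microscopic estimates are proved in \cite{AS,Tho1,Tho2}. They do not apply here, because the external potential is the unknown.

In this paper we determine the size of the exchange-correlation potential, uniformly in $N$ and $\eps$. The relevant quantities are the inverse interparticle distance, the Debye length and the coupling parameter,
\[
\lambda:=\|\rho\|_\infty^{1/3},\qquad \ell:=\Big(\frac{\eps}{\|\rho\|_\infty}\Big)^{1/2},\qquad \Gamma:=\frac1{\eps\ell}=\Big(\frac\lambda\eps\Big)^{3/2}.
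\]
Write $\osc F:=\sup_{\R^3}F-\inf_{\R^3}F$. Assuming only \eqref{hyp}, we prove in Theorem \ref{thm:bounds} that
\begin{equation}\label{intro1}
\osc\Big(u-\frac{N-1}{N}U^\rho\Big)\le C\min\Big\{\lambda,\frac1\ell\Big\},\qquad
|\eps\log\gamma_k+c_k|\le Ck^2\lambda ,
\end{equation}
with a universal constant $C$. The second inequality says that the other $N-k$ particles change the effective interaction among $k$ particles by an amount which is bounded independently of $N$ and $\eps$.

When $\Gamma$ is small we identify the leading term. Let $G$ be the screened Green function, that is, $G(x,\cdot)-g_x$ is bounded and
\begin{equation}\label{introG}
\Big(-\frac{\Delta}{4\pi}+\frac\rho\eps\Big)G(x,\cdot)=\delta_x,\qquad \int G(x,y)\frac{\rho(y)}\eps\,dy=1
\end{equation}
(see Section \ref{sec:green}). Set
\[
\vdh(x):=\frac12\lim_{y\to x}\big(G(x,y)-g(x-y)\big).
\]
Theorem \ref{thm:DH} states, again under \eqref{hyp}, that
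\begin{equation}\label{intro2}
\osc\big(u-U^\rho-\vdh\big)+\sup_{x\ne y}\Big|\eps\log\gamma_2(x,y)+G(x,y)-\frac\eps N\Big|\le C\,\frac{\Gamma^{1/10}}{\ell}.
\end{equation}

\begin{example}
Fix a uniformly continuous probability density $\mu$ and let $\rho=N\mu$. By \eqref{intro1}, $u=NU^\mu+\const+O(N^{1/3})$ at every temperature. If $N^{1/3}\ll\eps\ll N$, then \eqref{intro2} gives the limiting law
\[
u(x)=NU^\mu(x)+\const-\sqrt{\frac{\pi N\mu(x)}{\eps}}+o\Big(\sqrt{\frac N\eps}\Big)
\]
uniformly on $\R^3$ (Corollary \ref{cor:limit}). So the order $1/\ell$ in \eqref{intro1} is attained. The power of $\|\rho\|_\infty$ in an $\eps$-independent bound is forced by scaling.
\end{example}

The formulas in \eqref{intro2} were predicted by Debye and H\"uckel \cite{DH}, and the position-dependent self-energy goes back at least to \cite{OS}. Rigorous results for homogeneous systems with short-range regularizations or charge symmetry were obtained through the sine-Gordon transformation by Brydges and Federbush \cite{BF}, Imbrie \cite{Imb} and Kennedy \cite{Ken}. The first two of these papers prove exponential decay of correlations. We do not, since the error in \eqref{intro2} does not decay with $|x-y|$. On the other hand, \eqref{intro2} holds for point charges, for every $N$ and for every bounded profile. To our knowledge neither \eqref{intro1} nor \eqref{intro2} is in the literature. Our constants are not explicit, and we make no attempt to optimize the exponent $1/10$.

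Section \ref{sec:first} proves $\osc(u-U^\rho)\le C(\lambda+\eps)$. It uses \eqref{transform} to move one particle at a time, and applies the maximum principle to expectations of convex functions of the electric potential. Section \ref{sec:moments} derives exponential moments and the bounds on $\gamma_k$. In Section \ref{sec:weak} we show that for small $\Gamma$ the random electric potential solves a Poisson--Boltzmann equation with a small noise, and we linearize this equation. Section \ref{sec:main} contains the main theorems. Two facts from potential theory are proved in the appendices.

Several ideas are borrowed. Lemma \ref{lem:move} is a form of Widom's insertion identity \cite{Wid}, and the superharmonicity of $u$ is from \cite{Lel}. Combining one-particle moves with Newton's theorem is an unpublished idea of Lieb. It was developed at positive temperature, together with maximum principle arguments, by Thoma \cite{Tho1,Tho2}. Lemma \ref{lem:mean} uses Onsager's smearing argument \cite{Ons}. The noise is estimated by a variant of Chatterjee's method for deriving mean-field equations \cite{Cha}.

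\section{A bound on the $(c,\eps)$-transform independent of $N$}\label{sec:first}

We first fix the notation of the whole paper. The letter $C$ denotes universal constants, and other dependences are shown by subscripts. The problem is invariant under the scaling
\begin{equation}\label{scaling}
\rho\mapsto s^3\rho(s\,\cdot),\qquad \eps\mapsto s\eps,\qquad u\mapsto s\,u(s\,\cdot),\qquad s>0 .
\end{equation}
For distinct points $x_1,\dots,x_N$ and $I\subset\{1,\dots,N\}$ let
\[
X:=\sum_i\delta_{x_i},\qquad h:=U^X-U^\rho,\qquad h_I:=h-\sum_{i\in I}g_{x_i},\qquad h_i:=h_{\{i\}},\qquad H_i:=h_i(x_i).
\]
Expectation under $\gamma$ is denoted by $\E$, so that $\E X=\rho$ and $\E h(y)=0$. We write $\E_x$ and $\PP_x$ for the conditional expectation and law given $x_1=x$. By \eqref{transform} they are defined for every $x$. By symmetry, $\E\sum_iF_i=\int\E_x[F_1]\rho(x)\,dx$ whenever $F_i$ is obtained from $F_1$ by exchanging the labels $1$ and $i$. Our unknown is
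\[
W:=U^\rho-u-\inf(U^\rho-u),\qquad M:=\sup W=\osc(u-U^\rho)<\infty .
\]
Fix a smooth radial probability density $\eta$ supported in $B_1$, and put $\bar F:=F*\eta$ and $\eta_s:=s^{-3}\eta(\cdot/s)$. If $\zeta$ is a radial probability density supported in $B_L$, Newton's theorem gives
\begin{equation}\label{newton}
0\le g-g*\zeta\le g\one_{B_L},\qquad 0\le U^\rho-U^\rho*\zeta\le2\pi L^2\|\rho\|_\infty .
\end{equation}
The energy released by moving the $i$-th particle to $y$ is
\[
D_i(y):=H_i+W(x_i)-h_i(y)-W(y).
\]

\begin{lemma}\label{lem:move}
For all $x,y$ we have $\E_xe^{D_1(y)/\eps}=1$. The function $u$ is continuous, and $-\Delta u=4\pi\rext$ for a positive measure $\rext$. There are a constant $u_\infty$ and a positive measure $\nu$ of mass $N-1$ such that $0\le u-u_\infty\le U^\nu$.
\end{lemma}

\begin{proof}
Let $Z:=\sum_{j\ge2}\delta_{x_j}$, and let $Q$ be the finite measure with density $\exp\big((\sum_{j\ge2}u(x_j)-c_{N-1})/\eps\big)$ with respect to $\mu^{\otimes(N-1)}$. Then \eqref{transform} reads
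\[
e^{-u(x)/\eps}=\int e^{-U^Z(x)/\eps}\,dQ ,
\]
so $u$ is continuous and $\PP_x=e^{(u(x)-U^Z(x))/\eps}Q$. Hence $e^{D_1(y)/\eps}\PP_x=\PP_y$, which is the first claim. Jensen's inequality then gives $u(y)-u(x)\le\E_x[U^Z(y)-U^Z(x)]$. Averaging over spheres centered at $x$, we see that $u$ is superharmonic. For the last claim let $e^{-u_\infty/\eps}$ be the mass of $Q$, let $\nu$ be the mean of $Z$ under the normalization of $Q$, and apply Jensen's inequality to the displayed formula.
\end{proof}

In the rest of this section we assume $\rho\le1$ and $\eps\le1$. For $y_0\in\R^3$ and $L\ge4$ define
\[
\phi(y):=\bar h(y)-h(y_0)-W(y_0),
\]
\[
s_i:=D_i(y_0)^+,\qquad t_i:=\fint_{B_{2L}(x_i)}D_i^+,\qquad \omega_i^L:=\sup_{B_L(x_i)}(H_i-h_i).
\]

\begin{lemma}\label{lem:defects}
We have $\E_xe^{s_1}\le2$ and $\E_xe^{t_1}\le2$ for all $x$. Moreover
\begin{equation}\label{defects}
H_i-h(y_0)-W(y_0)\le s_i-W(x_i),\qquad \omega_i^L\le M-W(x_i)+8t_i+2\pi L^2 .
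\end{equation}
\end{lemma}

\begin{proof}
Since $\eps\le1$, Lemma \ref{lem:move} gives $\E_xe^{D_1(y)}\le1$. The moment bounds follow by Jensen's inequality. The first inequality in \eqref{defects} holds because $h_i\le h$. For $y\in B_L(x_i)$, \eqref{newton} gives $h_i(y)\ge\fint_{B_L(y)}h_i-2\pi L^2$. Since $H_i-h_i\le D_i^++M-W(x_i)$, the second inequality follows.
\end{proof}

The next proposition shows that the upward fluctuations of the electric potential are much smaller than $M$, if $M$ is large.

\begin{proposition}\label{prop:upper}
Let $\theta:=1/32$. For every $\delta\in(0,1)$ and all $y,y_0$,
\[
\E e^{\theta\phi(y)}\le C_\delta(1+M)e^{\theta\delta M}.
\]
\end{proposition}

\begin{proof}
Take $L=L(\delta)$ from Proposition \ref{prop:discrete}. The function $\Psi:=\E e^{\theta\phi}$ is smooth and bounded, because $h(y_0)\ge-\sup U^\rho$. Since $\Delta\phi=4\pi(\bar\rho-\bar X)$,
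\begin{equation}\label{lapPsi}
\Delta\Psi\ge4\pi\theta\big(\bar\rho\,\Psi-\E[e^{\theta\phi}\bar X]\big).
\end{equation}
Suppose that $\bar X(y)>0$, and choose $i$ with $|x_i-y|<1$. By Proposition \ref{prop:discrete} and \eqref{defects} there is $j$ with $|x_j-x_i|<L$ such that
\[
\bar X(y)\le C(1+\omega_i^L),\qquad \phi(y)\le s_j+\delta\omega_i^L+L^3 .
\]
Using \eqref{defects} again, together with $1+t\le4e^{t/4}$, we get
\[
e^{\theta\phi(y)}\bar X(y)\le C_\delta(1+M)e^{\theta\delta M}e^{\theta s_j+t_i/2}
\le C_\delta(1+M)e^{\theta\delta M}\sum_{l:\,|x_l-y|<L+1}(e^{s_l}+e^{t_l}).
\]
Let $\zeta$ be a smooth radial probability density supported in $B_{L+2}$ and positive on $\overline B_{L+1}$. By Lemma \ref{lem:defects},
\[
\E[e^{\theta\phi}\bar X]\le K\,\rho*\zeta,\qquad K:=C_\delta(1+M)e^{\theta\delta M}.
\]
The function $V:=U^{\rho*\zeta}-U^{\bar\rho}$ satisfies $|V|\le C_\delta$ by \eqref{newton}, and \eqref{lapPsi} becomes
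\[
\Delta(\Psi-\theta KV)\ge4\pi\theta\bar\rho\,(\Psi-K).
\]
The right-hand side is at least $4\pi\theta K\bar\rho$ on the set where $\Psi-\theta KV>2K+\theta K\|V\|_\infty$.

The quantity $e^{\theta\phi(y)}$ differs from $e^{-\theta(h(y_0)+W(y_0))}$ by at most a deterministic multiple of $|\bar h(y)|$. So $\Psi$ and $V$ are neutral, by Lemma \ref{lem:neutral}. Proposition \ref{prop:max} now gives $\Psi\le2K+2\theta K\|V\|_\infty$.
\end{proof}

Near a point where $W$ is close to $M$, a particle can be present only if $\phi$ is close to $-M$. By the last proposition this is unlikely for large $M$. The contradiction with $\E X=\rho$ gives the bound on $M$.

\begin{theorem}\label{thm:first}
If $\rho\le1$ and $\eps\le1$, then $M\le C$. Moreover, for all $x,y,y_0$,
\begin{equation}\label{firsttails}
\E e^{\theta(\bar h(y)-h(y_0))}\le C,\qquad \E_x\big[X(B_2(x))^2\big]\le C .
\end{equation}
For general $\rho$ satisfying \eqref{hyp} and general $\eps>0$ we have $M\le C(\lambda+\eps)$.
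\end{theorem}

\begin{proof}
We may assume $M>0$. Choose $y_0$ with $W(y_0)\le1$ and let $a:=\sup_y\E|\phi(y)|$. Since $\E\phi=-W(y_0)$ and $\theta\,\E\phi^+\le\log(1+\E e^{\theta\phi})$, Proposition \ref{prop:upper} gives
\begin{equation}\label{asmall}
a\le2\delta M+C\log(1+M)+C_\delta\qquad\text{for every }\delta\in(0,1).
\end{equation}
To prove $M\le C$ it is therefore enough to show $M\le C(1+a)$.

\underline{Step 1}. Take $L=4$. By Proposition \ref{prop:discrete}(1) and \eqref{defects}, if $|y-x_i|\le1$ then
\[
\phi(y)+M\le C\big(1+M-W(x_i)+s_i+t_i\big).
\]
Markov's inequality under $\PP_x$ yields
\begin{equation}\label{markov}
\E\big[\bar X(y)\one_{\phi(y)>-M/2}\big]\le\frac CM\int\eta(y-x)\big(1+M-W(x)\big)\rho(x)\,dx .
\end{equation}
Let $\zeta$ be a smooth radial probability density supported in $B_3$ and positive on $\overline B_2$, and set $W_\zeta:=W*\zeta$. We have $u-\bar u=(g-\bar g)*\rext$ and $M-W\ge0$. So by \eqref{newton}, for $|x-y|\le1$,
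\[
M-W(x)\le M-\overline W(x)+\int_{B_1(x)}g_x\,d\rext
\le C\big(M-W_\zeta(y)\big)+\int_{B_1(x)}g_x\,d\rext .
\]
Since $\rho\le1$, the right-hand side of \eqref{markov} is at most
\begin{equation}\label{markov2}
\frac CM\Big(\bar\rho\,(1+M-W_\zeta)+\rext*\zeta\Big)(y).
\end{equation}

\underline{Step 2}. Let $\chi$ be smooth and convex, with $\chi'=-1$ on $(-\infty,-M/2]$ and $\chi=0$ on $[-M/4,\infty)$. Put $\Phi:=\E\chi(\phi)$. Then $0\le\Phi\le a$, the function $\Phi$ is neutral by Lemma \ref{lem:neutral}, and
\[
\frac{\Delta\Phi}{4\pi}\ge\E\big[\chi'(\phi)(\bar\rho-\bar X)\big]\ge\E\big[\bar X\one_{\phi\le-M/2}\big]-\frac{4a}M\bar\rho .
\]
Let $\widetilde W:=W_\zeta+U^{\bar\rho}-U^{\rho*\zeta}=U^{\bar\rho}-u*\zeta+\const$. By \eqref{newton} and the superharmonicity of $u$,
\[
|\widetilde W-W_\zeta|\le C_0,\qquad W\le\widetilde W+C_0,\qquad\Delta\widetilde W=4\pi(\rext*\zeta-\bar\rho),
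\]
with $C_0$ universal. The function $\widetilde W$ is admissible in the sense of Definition \ref{def:adm}. Indeed $R\fint_{B_R}U^{\bar\rho}\to3N/2$, while $0\le u*\zeta-u_\infty\le U^\nu$ and $R\fint_{B_R}U^\nu\le3(N-1)/2$.

Using $\E\bar X=\bar\rho$ and \eqref{markov2}, we find a universal $C_1$ such that
\[
\frac{\Delta(\widetilde W+2\Phi)}{4\pi}\ge\bar\rho\Big(1-\frac{C_1}M\big(1+a+M-W_\zeta\big)\Big)+\Big(1-\frac{C_1}M\Big)\rext*\zeta .
\]
If $M\le4C_1(1+a)$ we are done. Otherwise let $K:=M-M/(4C_1)+C_0+2a$. Where $\widetilde W+2\Phi>K$ we have $M-W_\zeta<M/(4C_1)$, so the right-hand side above is at least $\bar\rho/2$. Proposition \ref{prop:max} gives $\widetilde W\le K$. Hence $M\le K+C_0$, that is, $M\le C(1+a)$.

\underline{Step 3}. Now $M\le C$. The bounds \eqref{firsttails} follow from Proposition \ref{prop:upper}, Proposition \ref{prop:discrete}(1) and Lemma \ref{lem:defects}. The last claim follows from \eqref{scaling} with $s=1/\max\{\lambda,\eps\}$.
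\end{proof}

\section{Exponential moments and the marginals of the optimal plan}\label{sec:moments}

In this section $\rho\le1$, so that $U^\mu\le C$, and $\eps>0$ is arbitrary. To estimate the downward fluctuations of $h$ we embed $\gamma$ in a family of Gibbs measures. For a bounded Borel function $V$, let $\gamma^V$ be the probability measure proportional to
\[
\exp\Big(-\frac1\eps\Big(c+\sum_i(V-U^\rho)(x_i)\Big)\Big)\mu^{\otimes N},
\]
and let $\E^V$ be the corresponding expectation. Thus $\gamma^W=\gamma$.

\begin{lemma}\label{lem:mean}
The function $F:=\E^Vh$ satisfies $F\ge\mu(F)-\osc V-C$ on $\R^3$.
\end{lemma}

\begin{proof}
Given the other particles, $x_i$ has law $\pi_i=e^{-(h_i+V-a_i)/\eps}\mu$, where $a_i$ is a bounded random normalizing constant. Let $a:=\E^Va_i$ and $\rho^V:=\E^VX$. By Jensen's inequality and $h_i\le h$,
\[
\rho^V=\rho\,\E^Ve^{-(h_i+V-a_i)/\eps}\ge\rho\,e^{(a-\sup V-F)/\eps}.
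\]
The density $\rho^V$ is bounded, so $F=U^{\rho^V-\rho}$ is continuous, bounded and neutral. For $\delta>0$ we have $\Delta(-F)\ge4\pi(e^{\delta/\eps}-1)\rho$ on the set $\{-F>\sup V-a+\delta\}$. Proposition \ref{prop:max} gives $F\ge a-\sup V$.

It remains to bound $a$ from below. The relative entropy of $\pi_i$ with respect to $\mu$ is nonnegative, and so $a\ge\E^VH_i+\inf V$. For every configuration, \eqref{newton} gives
\begin{align*}
\sum_iH_i-N\mu(h)&=\sum_{i\ne j}g(x_i-x_j)-2\sum_iU^\rho(x_i)+\int U^\rho\rho\\
&\ge\int U^{\bar X-\rho}\,(\bar X-\rho)-CN\ge-CN .
\end{align*}
Hence $a\ge\mu(F)-C+\inf V$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $A_y:=\bar h(y)-\mu(h)$. For all $y$ and all $p\ge1$,
\[
\eps\log\E e^{-pA_y/\eps}\le pM+Cp^2 .
\]
Moving one particle changes $A_y$ by at most $C$.
\end{proposition}

\begin{proof}
We have $A_y=\sum_i(\bar g_y-U^\mu)(x_i)+\const$ and $|\bar g_y-U^\mu|\le C$, which gives the last claim. With $V_t:=W+t(\bar g_y-U^\mu)$, the measure $\gamma^{V_t}$ is proportional to $e^{-tA_y/\eps}\gamma$. By Lemma \ref{lem:mean}, for $t\ge0$,
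\[
\frac d{dt}\,\eps\log\E e^{-tA_y/\eps}=-\E^{V_t}A_y\le M+C(1+t).
\]
Integrate over $[0,p]$.
\end{proof}

For a set $I$ of $k$ indices let $\psi_I:=h_I+W-\mu(h_I+W)$. This function depends only on the particles outside $I$. Given those particles, the ones in $I$ have density
\begin{equation}\label{conditional}
\zcal_I^{-1}\exp\Big(-\frac1\eps\Big(c_k(y_1,\dots,y_k)+\sum_{i=1}^k\psi_I(y_i)\Big)\Big)
\end{equation}
with respect to $\mu^{\otimes k}$, where $\zcal_I$ is the normalization. The expectation of \eqref{conditional} is $\gamma_k(y_1,\dots,y_k)$. We record that
\begin{equation}\label{psibound}
\psi_I(y)\ge A_y-M-C(k+1),\qquad \zcal_I\ge e^{-Ck^2/\eps}.
\end{equation}
The first bound follows from \eqref{newton} and $\mu(h_I)\le\mu(h)$. The second is Jensen's inequality, since $\mu(\psi_I)=0$.

\begin{corollary}\label{cor:marginals}
For $1\le k\le N$ we have $|\eps\log\gamma_k+c_k|\le3kM+Ck^2$ at all $k$-tuples of distinct points.
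\end{corollary}

\begin{proof}
By \eqref{psibound}, H\"older's inequality and Proposition \ref{prop:lower},
\[
\eps\log\E\exp\Big(-\frac1\eps\sum_i\psi_I(y_i)\Big)\le2kM+Ck^2 .
\]
With the lower bound on $\zcal_I$, this proves the upper bound on $\gamma_k$. It also gives $\eps\,\E\log\zcal_I\le\eps\log\E\zcal_I\le2kM+Ck^2$. Since $\E h_I=-kU^\mu$, we have $\E\psi_I\le M+Ck$. Jensen's inequality applied to the expectation of \eqref{conditional} now proves the lower bound.
\end{proof}

\section{The weak coupling regime}\label{sec:weak}

In this section the unit of length is the Debye length: we apply \eqref{scaling} with $s=\ell$. Then
\[
\beta:=\frac1\eps=\Gamma,\qquad m:=\beta\rho\le1,\qquad |m|:=\int m=\beta N,\qquad\lambda=\beta^{-1/3}.
\]
We fix the exponent $q:=5/2$. Since $\mu\le1/|m|$,
\begin{equation}\label{gmu}
\mu(g_x^s)\le C|m|^{-s/3}\le C\beta^{-s/3}\qquad\text{for all $x$ and }1\le s\le q .
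\end{equation}

\subsection{The screened Green function}\label{sec:green}
Let $G_0$ be the Green function of $-\Delta/(4\pi)+m$ which vanishes at infinity. It is symmetric, and it satisfies $0\le G_0(x,\cdot)\le g_x$ and $G_0(x,\cdot)=g_x-U^{G_0(x,\cdot)m}$. The function $\sigma:=1-\int G_0(\cdot,y)m(y)\,dy$ then solves $\sigma=1-U^{\sigma m}$, and $0\le\sigma\le1$ by the maximum principle. Put $\mathfrak c:=\int\sigma m$. Integrating the equation for $\sigma$ against $\mu$ and using \eqref{gmu}, we find
\begin{equation}\label{cap}
1\le\mathfrak c\,\big(|m|^{-1}+C|m|^{-1/3}\big).
\end{equation}
Define
\[
G(x,y):=G_0(x,y)+\frac{\sigma(x)\sigma(y)}{\mathfrak c},\qquad\alpha_x:=G(x,\cdot)\,m,\qquad f_x:=G(x,\cdot)-\frac1{|m|}.
\]
Then $\alpha_x$ is a probability density, $G$ solves \eqref{introG}, and
\begin{equation}\label{fprop}
f_x=g_x-U^{\alpha_x}+\const,\qquad f_xm=\alpha_x-\mu,\qquad\mu(f_x)=0 .
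\end{equation}
From \eqref{fprop} one computes
\begin{equation}\label{Sigma}
\begin{split}
\Sigma(x,y)&:=\int f_x\,(g_y-U^\mu)\,m\\
&\phantom{:}=g(x-y)-G(x,y)+\frac1{|m|}-U^\mu(x)-U^\mu(y)+\mu(U^\mu),
\end{split}
\end{equation}
where for $y=x$ the difference $g-G$ is read as $-2\vdh(x)$.

\begin{lemma}\label{lem:f}
For every $x$, the function $f=f_x$ satisfies
\[
\int|f|^sm\le C\quad(1\le s\le q),\qquad U^{|f|m}\le C,\qquad\mu(|f|)\,U^m\le C .
\]
In particular $|\Sigma|\le C$.
\end{lemma}

\begin{proof}
By \eqref{fprop}, $\int|f|m\le2$, so it is enough to prove the first bound for $s=q$. If $|m|\ge1$, then $0\le G(x,\cdot)\le g_x+C$ by \eqref{cap}. As $\int G(x,\cdot)m=1$ and $q<3$, the bound follows.

If $|m|\le1$, then $g_y$ and $U^\mu$ are bounded by $C$ in $L^2(m)$ and in $L^q(m)$. Multiply the identity
\[
f+U^{fm}=g_x-U^\mu+\const
\]
by $fm$ and integrate. Since $\int U^{fm}fm\ge0$, we get $\|f\|_{L^2(m)}\le C$, and hence $|U^{fm}|\le C$. The same identity and $\mu(f)=0$ then give $\|f\|_{L^q(m)}\le C$.

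For the second bound split $g$ at distance one and use the cases $s=2$ and $s=1$. Finally, $\mu(|f|)U^m=U^\mu\int|f|m\le C|m|^{-1/3}\min\{1,|m|^{1/2}\}\le C$.
\end{proof}

\subsection{The conditional laws}
From now on $\beta\le\beta_0$, a small universal constant. We write $\|\cdot\|_s$ for the norm of $L^s(\gamma)$, and $O_s(t)$ for a random variable with $\|\cdot\|_s\le Ct$. For $|I|\le2$ set
\[
z_I:=\beta\psi_I+\log\mu(e^{-\beta\psi_I}),\qquad\pi_I:=e^{-z_I}\mu,\qquad z:=z_\emptyset .
\]
We omit the braces when $I=\{j\}$. Each $\pi_I$ is a probability measure, and $\pi_j$ is the law of $x_j$ given the other particles. Directly from the definitions,
\begin{equation}\label{zdiff}
z(y)-z_I(y)=\beta\sum_{i\in I}g(y-x_i)+\log\pi_I\big(e^{-\beta\sum_{i\in I}g_{x_i}}\big).
\end{equation}

\begin{lemma}\label{lem:Y}
There is a random function $Y\ge1$ such that $e^{-z_I}\le e^{-\beta\psi_I}\le Y$ for $|I|\le2$, and
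\begin{equation}\label{Ymoments}
\E\big[F(x_j,x_l)\,Y(y)^p\big]\le C_p\int F\,d\mu^{\otimes2}
\end{equation}
for all $y$, all $j\ne l$, all $p\ge0$ and all Borel $F\ge0$. Moreover there is $T$ with $1\le T\le C\log(1/\beta)$ such that, for all $y$ and $|I|\le2$,
\begin{equation}\label{ztails}
\|z(y)-z_I(y)\|_q\le C\beta^{2/3},\qquad\|(z_I(y)-T)^+\|_q\le C\beta^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
Theorem \ref{thm:first} gives $\beta M\le C$. In the present units the results of Section \ref{sec:moments} hold with $A_y=(h*\eta_{1/\lambda})(y)-\mu(h)$ and with $C\lambda$ in place of $C$. Note that $\beta\lambda\le1$. Let $Y(y):=1+Ce^{-\beta A_y}$. We have $z_I\ge\beta\psi_I$ by Jensen's inequality, and $e^{-\beta\psi_I}\le Y$ by \eqref{psibound}.

By Proposition \ref{prop:lower}, $\E Y(y)^p\le C_p$, and moving two particles changes $Y$ by a bounded factor. By \eqref{conditional} and \eqref{psibound}, the conditional density of $(x_j,x_l)$ at $(y_1,y_2)$ is at most $CY(y_1)Y(y_2)$. The left-hand side of \eqref{Ymoments} is thus at most
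\[
C_p\int F(y_1,y_2)\,\E\big[Y(y_1)Y(y_2)Y(y)^p\big]\,d\mu^{\otimes2},
\]
which proves \eqref{Ymoments}.

The logarithm in \eqref{zdiff} lies between $-\beta\sum_{i\in I}U^{Y\mu}(x_i)$ and $0$. So the first bound in \eqref{ztails} follows from \eqref{gmu} and \eqref{Ymoments}, and it remains to prove the second one for $I=\emptyset$. By \eqref{newton}, $z(y)\le S_1+S_2$, where
\[
S_1:=\beta\big((h*\eta_\beta)(y)-\mu(h)\big)+\log\mu(Y)+C,\qquad S_2:=\sum_{j:\,|x_j-y|<\beta}\beta g(y-x_j).
\]
After the scaling \eqref{scaling} with $s=\beta$, the temperature is $1$ and the density is at most $\beta^2$, so \eqref{firsttails} applies. Average its first bound over $y_0$ with respect to $\mu$. The inequalities of Jensen and Cauchy--Schwarz then give $\E e^{\theta S_1/2}\le C$. Hence $\|(S_1-T)^+\|_q\le C\beta$ if $T$ is a large multiple of $\log(1/\beta)$. The second bound in \eqref{firsttails} gives
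\[
\E S_2^q\le\E\sum_{j:\,|x_j-y|<\beta}\big(\beta g(y-x_j)\big)^qX(B_{2\beta}(x_j))^{q-1}\le C\int_{B_\beta(y)}(\beta g_y)^q\rho\le C\beta^2 .
\]
Since $2/q>2/3$, the proof is complete.
\end{proof}

\subsection{A Poisson--Boltzmann equation with noise}
Let $\rcal(t):=e^{-t}-1+t\ge0$. Since $\E e^{-z_1(y)}=\gamma_1(y)=1$ and $\E h_1=-U^\mu$,
\begin{equation}\label{wdef}
w(y):=\E\rcal(z_1(y))=\E z_1(y)=\beta\big(W(y)-U^\mu(y)\big)+\const .
\end{equation}
Our goal is to compute $w$. Define the noise
\[
\xi_x:=\beta\sum_j\big(f_x(x_j)-\pi_j(f_x)\big).
\]

\begin{proposition}\label{prop:PB}
For every $x$ we have $\|\xi_x\|_q\le C\sqrt\beta$ and
\begin{equation}\label{PB}
z(x)=\int\rcal(z)\,d\alpha_x+w(x)-\alpha_x(w)+\xi_x+O_q(\beta^{2/3}).
\end{equation}
\end{proposition}

\begin{proof}
Write $f=f_x$, $\xi=\xi_x$, $\hat f:=|f|+\mu(|f|)$ and $d_j:=f(x_j)-\pi_j(f)$. By Lemma \ref{lem:f}, $\int\hat f^sm\le C$ for $1\le s\le q$.

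\underline{Step 1}. With the convention $0/0=0$, let
\[
\Theta_j:=\Big(1+\frac{\mu(|f|Y)}{\mu(|f|)}+U^{|f|Ym}(x_j)+\mu(|f|)\,U^{Ym}(x_j)\Big)^2 .
\]
By Lemma \ref{lem:f}, each of the last three summands integrates $Y$ against a density of mass at most $C$ which depends at most on $x_j$. Jensen's inequality and \eqref{Ymoments} give
\begin{equation}\label{Theta}
\E\big[F(x_j,x_l)\,\Theta_j^p\big]\le C_p\int F\,d\mu^{\otimes2}\qquad(l\ne j,\ F\ge0).
\end{equation}
Clearly $|d_j|\le\hat f(x_j)\Theta_j$. Let $|I|\le1$, $j\notin I$, $J:=I\cup\{j\}$ and $\tau:=1-e^{-\beta g_{x_j}}\le\beta g_{x_j}$. Since $\pi_I$ is proportional to $(1-\tau)\pi_J$,
\begin{equation}\label{pidiff}
|\pi_J(f)-\pi_I(f)|=|\pi_J(\tau f)-\pi_I(f)\pi_J(\tau)|\le\frac{\Theta_j}N .
\end{equation}

\underline{Step 2}. The variable $\xi^{(j)}:=\beta\sum_{l\ne j}\big(f(x_l)-\pi_{\{j,l\}}(f)\big)$ does not depend on $x_j$. By \eqref{pidiff},
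\[
|\xi-\xi^{(j)}|\le\beta\big(1+\hat f(x_j)\big)\Theta_j .
\]
Let $\Lambda(t):=|t|^{q-2}t$. We have $\xi\in L^q(\gamma)$, and $d_j$ has mean zero given the other particles. Therefore
\[
\E|\xi|^q=\beta\sum_j\E\big[d_j\big(\Lambda(\xi)-\Lambda(\xi^{(j)})\big)\big].
\]
Use $|\Lambda(t)-\Lambda(t')|\le C(|t|^{q-2}|t-t'|+|t-t'|^{q-1})$ and \eqref{Theta}. With $F_j:=\beta\hat f(x_j)(1+\hat f(x_j))\Theta_j^2$ we obtain
\begin{equation}\label{xiq}
\|\xi\|_q^q\le C\beta\,\|\xi\|_q^{q-2}\,\Big\|\sum_jF_j\Big\|_{q/2}+C\beta^{q-1}.
\end{equation}
Since $0<q/2-1<1$, we have $(\sum_lF_l)^{q/2-1}\le F_j^{q/2-1}+1+\sum_{l\ne j}F_l$. By \eqref{Theta},
\[
\E\Big(\sum_jF_j\Big)^{q/2}\le\sum_j\E F_j^{q/2}+\sum_j\E F_j+\sum_{j\ne l}\E F_jF_l\le C .
\]
Then \eqref{xiq} gives $\|\xi\|_q\le C\sqrt\beta$.

\underline{Step 3}. The function $z-\beta W$ differs from $\beta h$ by a constant, and $X-\rho$ has total mass zero. By \eqref{fprop},
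\[
(z-\beta W)(x)-\alpha_x(z-\beta W)=\beta\int f\,d(X-\rho)=\xi+\beta\sum_j\pi_j(f).
\]
By \eqref{pidiff} and \eqref{Theta}, the last term equals $\beta N\pi_\emptyset(f)+O_q(\beta)$. Moreover
\[
\beta N\pi_\emptyset(f)=\int e^{-z}\,d(\alpha_x-\mu)=\int(e^{-z}-1)\,d\alpha_x .
\]
Finally, $\beta W=w+\const+O(\beta^{2/3})$ by \eqref{wdef} and \eqref{gmu}. This proves \eqref{PB}.
\end{proof}

So far $z$ and $w$ are only known to be of order one. The sign of $\rcal$ and the constraint $\gamma_1\equiv1$ force them to be small.

\begin{proposition}\label{prop:linear}
For all $y$ and $|I|\le2$,
\begin{gather}
z_I(y)=\xi_y+O_2(\beta^{3/5}),\qquad e^{-z_I(y)}=1-\xi_y+O_2(\beta^{3/5}),\label{linear}\\
w(y)=\tfrac12\E\,\xi_y^2+O(\beta^{11/10}).\label{wvar}
\end{gather}
\end{proposition}

\begin{proof}
We use the elementary inequality
\begin{equation}\label{elem}
t\le2T(1-e^{-t})+(t-T)^+\qquad(t\ge0).
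\end{equation}

\underline{Step 1}. Choose $x$ with $w(x)\ge\sup w-\beta$. As $\rcal\ge0$, \eqref{PB} and \eqref{ztails} give $\|z_1(x)^-\|_q\le C\sqrt\beta$. From $\E e^{-z_1(x)}=1$ we deduce
\[
\E\big(1-e^{-z_1(x)^+}\big)=\E\big(e^{z_1(x)^-}-1\big)\le\E\big[z_1(x)^-Y(x)\big]\le C\sqrt\beta .
\]
By \eqref{elem} and \eqref{ztails}, $w(x)\le\E z_1(x)^+\le CT\sqrt\beta$. Hence $0\le w\le CT\sqrt\beta$ everywhere.

\underline{Step 2}. Now \eqref{PB} gives $\|z(y)^-\|_q\le CT\sqrt\beta$ for every $y$. For $\kappa\in(0,1)$ we have $\rcal(-z^-)\le(z^-)^{1-\kappa}Y^3$. By H\"older's inequality,
\[
\|\rcal(-z(y)^-)\|_q\le C_\kappa(T\sqrt\beta)^{1-\kappa}.
\]
For $t\ge0$, \eqref{elem} implies $\rcal(t)\le(1-\frac1{2T})t+(t-T)^+$. Let $S:=\sup_y\|z(y)^+\|_q$, which is finite by \eqref{ztails}. Since $\alpha_x$ is a probability measure, \eqref{PB} yields
\[
S\le\Big(1-\frac1{2T}\Big)S+C_\kappa(T\sqrt\beta)^{1-\kappa}.
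\]
Taking $\kappa$ small and using \eqref{ztails}, we conclude that $\|z_I(y)\|_q\le C\beta^{0.49}$ for all $y$ and $|I|\le2$.

\underline{Step 3}. The quantity $\rcal(t)^2+|\rcal(t)-t^2/2|$ is at most $C|t|^q$ for $t\ge-1$, and at most $2e^{-2t}$ for $t<-1$. We have $\E|z_I(y)|^q\le C\beta^{1.225}$, and by H\"older's inequality
\[
\E\big[Y(y)^2\one_{z_I(y)<-1}\big]\le C\big(\E|z_I(y)|^q\big)^{0.99}\le C\beta^{6/5}.
\]
Consequently
\[
\E\,\rcal(z_I(y))^2+\E\big|\rcal(z_I(y))-\tfrac12z_I(y)^2\big|\le C\beta^{6/5}.
\]
In particular $w(y)=\frac12\E z_1(y)^2+O(\beta^{6/5})\le C\beta^{0.98}$. Inserting these bounds into \eqref{PB} and using \eqref{ztails}, we get the first formula in \eqref{linear}. The second follows from $e^{-t}=1-t+\rcal(t)$. Formula \eqref{wvar} follows from the first one and $\|\xi_y\|_2\le C\sqrt\beta$.
\end{proof}

\begin{lemma}\label{lem:cov}
For all $x,y$ we have $\E[\xi_x\xi_y]=\beta\,\Sigma(x,y)+O(\beta^{11/10})$.
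\end{lemma}

\begin{proof}
By \eqref{linear} we may replace $\xi_y$ by $z(y)$. Let $f=f_x$ and $b:=e^{-z_1}$, so that $\pi_1=b\mu$. By Jensen's inequality and $e^{-t}\le1-t+t^2/2$ for $t\geq0$, formula \eqref{zdiff} gives
\[
z(y)-z_1(y)=\beta\big(g_y-U^{b\mu}+r\big)(x_1),\qquad0\le r(x')\le\tfrac\beta2\,\mu(b\,g_{x'}^2),
\]
where $r$, like $b$ and $z_1$, depends only on the other particles. Conditioning on them and using symmetry, we get
\[
\E[\xi_xz(y)]=\beta\,\E\int\big(f-\mu(fb)\big)\big(g_y-U^{b\mu}+r\big)\,b\,m .
\]
By \eqref{gmu} and $b\le Y$, the term containing $r$ contributes $O(\beta^{4/3})$. The rest of the integral expands into four terms. By Lemma \ref{lem:f}, each of them integrates a product of at most three values of $b$ against a deterministic signed measure of total variation at most $C$. By \eqref{linear} and $b\le Y$, such a product is $1+O_1(\sqrt\beta)$. Replacing $b$ by $1$ leaves $\Sigma(x,y)$, because $\mu(f)=0$.
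\end{proof}

\begin{proposition}\label{prop:weak}
If $\beta\le\beta_0$, then
\begin{gather}
W(y)-U^\mu(y)=\tfrac12\Sigma(y,y)+\const+O(\beta^{1/10}),\label{weak1}\\
\eps\log\gamma_2(x,y)=-G(x,y)+\frac1{|m|}+O(\beta^{1/10}),\label{weak2}
\end{gather}
uniformly in $y$ and in $x\ne y$.
\end{proposition}

\begin{proof}
Formula \eqref{weak1} follows from \eqref{wdef}, \eqref{wvar} and Lemma \ref{lem:cov}.

For \eqref{weak2} let $I=\{1,2\}$, $b:=e^{-z_I}$, $n(x):=\pi_I(e^{-\beta g_x})$ and $\bar n:=\pi_I(n)$. By \eqref{conditional},
\begin{equation}\label{pair}
\gamma_2(x,y)=e^{-\beta g(x-y)}\,\E\frac{b(x)b(y)}{\bar n},\qquad1=\gamma_1(x)=\E\frac{b(x)n(x)}{\bar n}.
\end{equation}
As $\zcal_I=\bar n\,\mu(e^{-\beta\psi_I})^2$, \eqref{psibound} gives $1/\bar n\le C\mu(Y)^2$. By \eqref{gmu}, the $L^p$ norms of $1-n(x)$ and $1-\bar n$ are at most $C_p\beta^{2/3}$ for every $p$. Expand $e^{-\beta g}$ to first order, and use \eqref{gmu} and $b=1+O_2(\sqrt\beta)$. With $\mathcal E:=\mu(U^\mu)$ this gives
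\[
n(x)=1-\beta U^\mu(x)+O_2(\beta^{7/6}),\qquad\frac1{\bar n}=1+\beta\mathcal E+O_{3/2}(\beta^{7/6}).
\]
The second identity in \eqref{pair} then shows that $\E b(x)=1+\beta U^\mu(x)-\beta\mathcal E+O(\beta^{7/6})$. By \eqref{linear} and Lemma \ref{lem:cov},
\[
\E\big[(b(x)-1)(b(y)-1)\big]=\beta\,\Sigma(x,y)+O(\beta^{11/10}).
\]
Therefore
\[
\E\frac{b(x)b(y)}{\bar n}=1+\beta\big(\Sigma(x,y)+U^\mu(x)+U^\mu(y)-\mathcal E\big)+O(\beta^{11/10}).
\]
The middle term is $O(\beta^{2/3})$. Take logarithms in \eqref{pair} and use \eqref{Sigma}.
\end{proof}

\section{The bounds at every temperature and the Debye--H\"uckel law}\label{sec:main}

We return to arbitrary units. Under \eqref{scaling} the functions $G$ and $\vdh$ transform like $u$, and $\Gamma$ is invariant. Note also that $1/\ell=\lambda\Gamma^{1/3}$ and $U^\mu\le C\lambda$.

\begin{theorem}\label{thm:bounds}
There is a universal constant $C$ such that, for every $N\ge2$, every $\eps>0$ and every $\rho$ satisfying \eqref{hyp},
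\[
\osc\Big(u-\frac{N-1}NU^\rho\Big)\le C\min\bigg\{\|\rho\|_\infty^{1/3},\Big(\frac{\|\rho\|_\infty}\eps\Big)^{1/2}\bigg\}.
\]
Moreover, for $1\le k\le N$ and distinct $x_1,\dots,x_k\in\R^3$,
\[
\Big|\eps\log\gamma_k(x_1,\dots,x_k)+\sum_{1\le i<j\le k}\frac1{|x_i-x_j|}\Big|\le Ck^2\|\rho\|_\infty^{1/3}.
\]
\end{theorem}

\begin{proof}
The oscillation in question is that of $W-U^\mu$. If $\Gamma\le\beta_0$, it is at most $C/\ell\le C\lambda$ by \eqref{weak1} and Lemma \ref{lem:f}. If $\Gamma>\beta_0$, then $\eps\le C\lambda$, and Theorem \ref{thm:first} bounds it by $C\lambda\le C/\ell$. In both cases $M\le C\lambda$. The second claim is then Corollary \ref{cor:marginals}, after scaling.
\end{proof}

\begin{theorem}\label{thm:DH}
There is a universal constant $C$ such that, for every $N\ge2$, every $\eps>0$ and every $\rho$ satisfying \eqref{hyp},
\[
\osc\big(u-U^\rho-\vdh\big)\le C\,\frac{\Gamma^{1/10}}\ell,\qquad
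\sup_{x\ne y}\Big|\eps\log\gamma_2(x,y)+G(x,y)-\frac\eps N\Big|\le C\,\frac{\Gamma^{1/10}}\ell .
\]
\end{theorem}

\begin{proof}
Scale so that $\ell=1$. Then $1/|m|=\eps/N$, and \eqref{Sigma} gives
\[
\tfrac12\Sigma(y,y)=-\vdh(y)-U^\mu(y)+\const .
\]
For $\Gamma\le\beta_0$ the theorem is therefore Proposition \ref{prop:weak}. For $\Gamma>\beta_0$ we have $\lambda\le C$. Both left-hand sides are then at most $C$ by Theorem \ref{thm:bounds}, \eqref{Sigma} and Lemma \ref{lem:f}, which does not require $\beta$ to be small.
\end{proof}

If the density varies slowly on the scale of the Debye length, both formulas become local.

\begin{corollary}\label{cor:limit}
Let $\mu$ be a uniformly continuous probability density on $\R^3$, and assume that $\eps_N/N^{1/3}\to\infty$ and $\eps_N/N\to0$. Let $u^N$ and $\gamma_2^N$ correspond to $\rho=N\mu$ and $\eps=\eps_N$, and put $\kappa_N:=(4\pi N\mu/\eps_N)^{1/2}$. Then, for suitable constants $a_N$,
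\[
\sqrt{\frac{\eps_N}N}\,\big(u^N-NU^\mu-a_N\big)\longrightarrow-\sqrt{\pi\mu}\qquad\text{uniformly on }\R^3,
\]
and
\[
\sqrt{\frac{\eps_N}N}\ \sup_{x\ne y}\bigg|\eps_N\log\gamma_2^N(x,y)+\frac{e^{-\kappa_N(x)|x-y|}}{|x-y|}\bigg|\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
The density $\mu$ is bounded, and the assumptions say that $\Gamma\to0$ and $\ell\to0$. In the units of Section \ref{sec:weak} we have $m=\mu(\ell\,\cdot)/\|\mu\|_\infty$ and $|m|\to\infty$. So $G-G_0\to0$ uniformly, by \eqref{cap}.

Fix $R>0$ and $x$, and let $m_-$ and $m_+$ be the infimum and the supremum of $m$ on $B_R(x)$. For $t\ge0$ put $K_t(y):=e^{-\sqrt{4\pi t}\,|x-y|}/|x-y|$. The functions $K_{m_-}+1/R-G_0(x,\cdot)$ and $G_0(x,\cdot)+1/R-K_{m_+}$ are bounded supersolutions for $-\Delta/(4\pi)+m$ in $B_R(x)$, and they are nonnegative on the boundary. Hence they are nonnegative in $B_R(x)$. Outside this ball, both $G_0(x,\cdot)$ and $K_{m(x)}$ lie in $[0,1/R]$. Thus
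\[
|G_0(x,\cdot)-K_{m(x)}|\le\frac1R+\sqrt{4\pi m_+}-\sqrt{4\pi m_-}\qquad\text{on }\R^3\setminus\{x\}.
\]
Let $N\to\infty$ and then $R\to\infty$. By uniform continuity the left-hand side tends to zero uniformly in both variables. In particular $\vdh+\sqrt{\pi m}\to0$ uniformly. Theorem \ref{thm:DH} concludes the proof.
\end{proof}

\appendix

\section{A maximum principle on the whole space}

Bounded subharmonic functions on $\R^3$ need not be constant, and we do not know the value at infinity of the functions that we want to bound. Charge neutrality takes the place of a boundary condition.

\begin{definition}\label{def:adm}
A bounded continuous function $F$ on $\R^3$ is \emph{admissible} if there is a constant $F_\infty$ such that
\[
\lim_{R\to\infty}\fint_{B_R}|F-F_\infty|=0,\qquad\liminf_{R\to\infty}R\fint_{B_R}(F-F_\infty)\ge0 .
\]
It is \emph{neutral} if $R\fint_{B_R}|F-F_\infty|\to0$ for some constant $F_\infty$.
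\end{definition}

Neutral functions form a vector space and are admissible. Sums of admissible functions are admissible.

\begin{lemma}\label{lem:neutral}
Let $\nu$ be a random signed measure with total mass zero, such that $\E|\nu|$ is a finite measure. Then $R\fint_{B_R}\E|U^\nu|\to0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
We have $U^\nu=\int(g_x-g)\,d\nu(x)$ and $R\fint_{B_R}|g_x-g|=\fint_{B_1}|g_{x/R}-g|$. The last quantity is at most $3$ and tends to zero for each $x$. Apply dominated convergence.
\end{proof}

\begin{proposition}\label{prop:max}
Let $F$ be admissible, let $K\in\R$, and let $\varsigma\ge0$ be locally integrable and not almost everywhere zero. If $\Delta F\ge\varsigma$ in the sense of distributions on $\{F>K\}$, then $F\le K$.
\end{proposition}

\begin{proof}
The function $S:=\max\{F,K\}$ is bounded and subharmonic. By the Riesz decomposition \cite[Chapter I]{Lan}, $S=S_\infty-U^\nu$ for a constant $S_\infty$ and a positive measure $\nu$. Averaging over $B_R$ and letting $R\to\infty$, we find $S_\infty=\max\{F_\infty,K\}$. If $F_\infty\le K$ we are done. Otherwise $U^\nu\le F_\infty-F$, and so
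\[
\tfrac12\nu(B_R)\le R\fint_{B_R}U^\nu\le R\fint_{B_R}(F_\infty-F).
\]
Admissibility forces $\nu=0$. Then $F\equiv F_\infty>K$, which contradicts $\Delta F\ge\varsigma$.
\end{proof}

\section{A maximum principle for point charges}

The Maria--Frostman principle \cite[Theorem 1.10]{Lan} states that if $\nu$ is a nonzero positive measure with compact support and $U^\nu\le A$ on $\spt\nu$, then $U^\nu\le A$ everywhere. We need a local version for point charges whose self-interaction has been removed. The statement is deterministic, and the notation is that of Section \ref{sec:first}.

\begin{proposition}\label{prop:discrete}
Let $0\le\rho\le1$ be integrable, let $x_1,\dots,x_N$ be distinct, and let $|y-x_i|\le1$.
\begin{enumerate}
\item We have $X(B_2(x_i))\le C(1+\omega_i^4)$ and $\bar h(y)\le H_i+C(1+\omega_i^4)$.
\item For every $\delta\in(0,1)$ there is $L\ge4$, depending only on $\delta$, such that
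\[
\bar h(y)\le\max_{j:\,|x_j-x_i|<L}H_j+\delta\,\omega_i^L+L^3 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $x_i=0$. Note that $0\le U^{\rho\one_{B_L}}\le2\pi L^2$, and that $\omega_i^L$ is nonnegative and nondecreasing in $L$.

(1) The function $F:=h_i+U^{\rho\one_{B_4}}-H_i+\omega_i^4$ is nonnegative and superharmonic in $B_4$, with a unit charge at each $x_j\in B_4\setminus\{0\}$. It satisfies $F(0)\le\omega_i^4+C$. Since $F$ dominates the Green potential of these charges,
\[
\sum_{j\ne i,\ x_j\in B_4}\Big(\frac1{|x_j|}-\frac14\Big)\le F(0).
\]
This is the first bound. The second follows from $\bar F(y)\le C\fint_{B_2}F\le CF(0)$.

(2) Suppose that for every integer $n\ge4$ there is a counterexample with $L=n$, at a point $y_n$. Write $\omega_n$ for the corresponding $\omega_i^n$. By (1), $n^3\le C(1+\omega_n)$, and so $n^2/\omega_n\to0$. For large $n$ define
\[
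F_n:=\frac{h+U^{\rho\one_{B_n}}-H_i+\omega_n}{\omega_n},\qquad a_n:=\frac{\max_{|x_j|<n}H_j-H_i+\omega_n}{\omega_n}\ge1 .
\]
In $B_n$ we have $F_n\ge0$ and $-\Delta F_n=4\pi X/\omega_n$. The failure of (2) implies $\bar F_n(y_n)\ge a_n+\delta$. If $B_s(x_j)\subset B_n$, the mean value inequality for $h_j+U^{\rho\one_{B_n}}$ gives
\begin{equation}\label{means}
\fint_{B_s(x_j)}F_n\le\frac{H_j-H_i+\omega_n}{\omega_n}+\frac{2\pi n^2+3/(2s)}{\omega_n}.
\end{equation}
Taking $j=i$, we see that $F_n$ is bounded in $L^1_{\mathrm{loc}}$, and then that $a_n$ is bounded. By compactness of superharmonic functions \cite[Theorem 4.1.9]{Hor}, along a subsequence $F_n\to F$ in $L^1_{\mathrm{loc}}$, with $F\ge0$ superharmonic on $\R^3$. We may also assume $a_n\to a$ and $y_n\to y_\infty$. Then
\begin{equation}\label{contra}
\bar F(y_\infty)\ge a+\delta .
\end{equation}

By the Riesz decomposition, $F=U^\nu+b$, where $b\ge0$ is a constant and $\nu$ is the vague limit of $X/\omega_n$. Every point $x\in\spt\nu\cup\{0\}$ is a limit of particles. By \eqref{means}, $\fint_{B_s(x)}F\le a$ for all $s>0$, and hence $F(x)\le a$. So $b\le a$, and $U^\nu\le a-b$ on $\spt\nu$. The Maria--Frostman principle, applied to the restrictions of $\nu$ to large balls, gives $F\le a$ everywhere. This contradicts \eqref{contra}.
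\end{proof}

\end{document}
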